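\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\eg}{\epsilon_{\mathrm{gap}}}
\newcommand{\en}{\epsilon_{\mathrm{noise}}}
\newcommand{\lR}{\lambda_{\mathrm{R}}}

\begin{document}

\title{1-Bit Matrix Completion on Fixed Graphs: Optimal Rates under Exact and Approximate Low-Rank Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a bounded $m\times n$ matrix from noisy binary measurements on the edges of a fixed bipartite graph with average row degree $d$ and normalized second singular value $\lambda$. For the rank-constrained maximum likelihood estimate, Bhaskar and Javanmard proved a root-mean-square error of order $r\lambda+(rn)^{3/2}/d^2$. We improve this to $r\lambda+\sqrt{r/d}$, which does not involve the dimensions, even through a logarithm. We then give a convex program that attains the same rate without knowing the rank. It applies to irregular graphs and to links that are not log-concave, and its noise term is governed by the Fisher information of the link. It also covers approximately low-rank matrices, and we prove matching lower bounds. For a fixed link and entry bound, the minimax mean-square error on the worst Ramanujan graph is of order $\min\{1,(r^2/d)^{(2-q)/(2+q)}\}$ over Schatten-$q$ balls, $0\le q\le1$. This is $r^2/d$ for rank $r$ and $(r^2/d)^{1/3}$ for the trace-norm ball. Both rates are slower than those under random sampling.
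\end{abstract}

\section{INTRODUCTION}
Ratings, votes and answers to test questions are often recorded as yes or no, and only for a small share of the possible pairs. A common model explains such data by a low-rank matrix $M^*\in\reals^{m\times n}$ and a link $f:\reals\to[0,1]$. The data are independent signs with
\begin{equation}\label{model}
\mathbb P(Y_{ij}=+1)=f(M^*_{ij})=1-\mathbb P(Y_{ij}=-1),\qquad (i,j)\in\Omega\subseteq[m]\times[n].
\end{equation}
For random $\Omega$, this model was analyzed under a trace-norm constraint in \cite{DPBW} and a max-norm constraint in \cite{CZ}. Faster rates for exactly low-rank matrices appear in \cite{KLMS,NG,AK}.

Bhaskar and Javanmard \cite{BJ} took $\Omega$ to be a fixed graph with a spectral gap, as in \cite{BhJ}. This hypothesis can be checked from $\Omega$, and it allows $M^*$ to depend on $\Omega$. Their bound for the rank-constrained maximum likelihood (ML) estimate is informative only when each row has more than about $(rn)^{3/4}$ observations. They suspected that this restriction came from the proof.

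In this paper we determine the optimal error under a spectral gap assumption. We first remove the dimensions from the bound of \cite{BJ}, for the same estimate. We then prove an oracle inequality for an estimate that is computable in polynomial time and adapts to the singular values of $M^*$. Finally, we construct Ramanujan graphs on which no estimate does better. The main tools are a mixing inequality for bounded matrices of small trace norm (Lemma~\ref{lem:mix}) and a noise bound that remains valid at bounded degree (Lemma~\ref{lem:noise}).

{\bf Notation}: We write $\sigma_k(A)$ for the singular values of $A$ in decreasing order. The operator, Frobenius, trace and entry-wise maximum norms are $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$. For $A\in\reals^{m\times n}$, $q>0$ and $S\subseteq\Omega$, put
\[
|A|_q=\frac{1}{\sqrt{mn}}\Big(\sum_k\sigma_k(A)^q\Big)^{1/q},\qquad
|A|_S=\Big(\frac1{|\Omega|}\sum_{(i,j)\in S}A_{ij}^2\Big)^{1/2}.
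\]
Thus $|A|_2=\|A\|_F/\sqrt{mn}$ and $|A|_1=\|A\|_*/\sqrt{mn}$. The all-ones matrix is $J$, and $\circ$ is the entry-wise product. The letter $C$ denotes a universal constant that may change from line to line.

\section{MODEL ASSUMPTIONS}\label{sec:model}
Throughout, $m\ge n$, $N=|\Omega|\ge m$ and $\|M^*\|_\infty\le\alpha$. Let $G\in\{0,1\}^{m\times n}$ be the indicator of $\Omega$, and define
\[
d=\frac Nm,\qquad d'=\frac Nn,\qquad p=\frac N{mn},\qquad
\lambda=\frac{\|p^{-1}G-J\|_2}{\sqrt{mn}} .
\]
The graphs of \cite{BJ} are \emph{biregular}: all row sums equal $d$ and all column sums equal $d'$. In that case $\sigma_1(G)=\sqrt{dd'}$ and $\lambda=\sigma_2(G)/\sigma_1(G)$. We call a biregular graph \emph{Ramanujan} if
\[
\lambda\le\lR:=\frac{\sqrt{d-1}+\sqrt{d'-1}}{\sqrt{dd'}} .
\]
For $d\ge2$ one has $1/\sqrt d\le\lR\le2/\sqrt d$.

Following the trimming step of \cite{KMO}, let $\Omega_0$ be obtained from $\Omega$ by discarding the observations in rows of degree above $2d$ and in columns of degree above $2d'$. For biregular graphs $\Omega_0=\Omega$.

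For an integer $r\ge1$ and $0<q\le1$, consider the classes
\[
\cC_0=\{M:\|M\|_\infty\le\alpha,\ \rank(M)\le r\},\qquad
\cC_q=\{M:\|M\|_\infty\le\alpha,\ |M|_q^q\le\alpha^qr^{1-q/2}\}.
\]
H\"older's inequality gives $\cC_0\subseteq\cC_q$. The class $\cC_0$ is that of \cite{BJ}, and $\cC_1$ is that of \cite{DPBW}. We assume $0<f<1$ on $[-\alpha,\alpha]$ and study two estimates, each with its own assumption on $f$.

\subsection{The ML estimate}
The estimate of \cite{BJ} is
\begin{equation}\label{ml}
\widehat M\in\arg\min_{M\in\cC_0}\sum_{(i,j)\in\Omega}\ell_0(Y_{ij},M_{ij}),\qquad
\ell_0(1,x)=-\log f(x),\quad \ell_0(-1,x)=-\log(1-f(x)).
\end{equation}
Dots will denote derivatives in $x$. The constants in the next assumption are those of \cite{BJ}.
\begin{itemize}
\item[{\bf (F1)}] $f$ is twice differentiable, and for $|x|\le\alpha$ and $y=\pm1$ we have $\ddot\ell_0(y,x)\ge\gamma_\alpha>0$ and $|\dot f(x)|\le L_\alpha f(x)(1-f(x))$.
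\end{itemize}
On $[-\alpha,\alpha]$ the function $\dot\ell_0(1,\cdot)$ has slope at least $\gamma_\alpha$ and absolute value at most $L_\alpha$. Hence
\begin{equation}\label{aL}
\alpha\le L_\alpha/\gamma_\alpha .
\end{equation}

\subsection{A convex estimate}
\begin{itemize}
\item[{\bf (F2)}] $f$ is continuously differentiable, with $\dot f>0$ on $[-\alpha,\alpha]$.
\end{itemize}
Let $I=\dot f^2/(f(1-f))$ be the Fisher information of one measurement, and put
\[
\beta=\max_{|x|\le\alpha}\frac1{I(x)},\qquad
b^2=\max_{|x|\le\alpha}\max\Big\{\frac{f(x)}{1-f(x)},\frac{1-f(x)}{f(x)}\Big\},\qquad
\kappa=1+\frac{b\log(ed)}{\sqrt d}.
\]
We always have $\kappa\le3b$, and $\kappa\le2$ once $d\ge b^2\log^2(ed)$. Since $\sqrt I$ is the derivative of $2\arcsin\sqrt f$, integration over $[-\alpha,\alpha]$ gives
\begin{equation}\label{ab}
2\alpha\le\pi\sqrt\beta .
\end{equation}

Let $\ell$ be a loss whose derivative is minus the Pearson residual:
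\[
\dot\ell(1,x)=-\sqrt{\frac{1-f(x)}{f(x)}},\qquad \dot\ell(-1,x)=\sqrt{\frac{f(x)}{1-f(x)}} .
\]
For the logistic link this is the exponential loss of boosting \cite{FHT}. Differentiation gives $\ddot\ell(1,\cdot)=\sqrt I/(2f)$ and $\ddot\ell(-1,\cdot)=\sqrt I/(2(1-f))$. Therefore, on $[-\alpha,\alpha]$,
\begin{equation}\label{pearson}
\ddot\ell\ge\frac1{2\sqrt\beta},\qquad|\dot\ell|\le b,\qquad
\E\,\dot\ell(Y_{ij},M^*_{ij})=0,\qquad\E\,\dot\ell(Y_{ij},M^*_{ij})^2=1 .
\end{equation}
Let $\tau=2C_0\kappa/\sqrt d$, where $C_0$ is the universal constant of Lemma~\ref{lem:noise}. We denote by $\widetilde M$ any feasible point whose objective is within $\sqrt\beta/d$ of the optimum of
\begin{equation}\label{cvx}
\min_{\|M\|_\infty\le\alpha}\ \frac1N\sum_{(i,j)\in\Omega_0}\ell(Y_{ij},M_{ij})+\tau|M|_1 .
\end{equation}
This program is convex, and it does not use $r$, $q$ or $\lambda$.

\section{PERFORMANCE UPPER AND LOWER BOUNDS}\label{sec:main}
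In all statements $\Omega$ is fixed, and probabilities refer to \eqref{model}.

\begin{thm}\label{thm:ml}
Assume (F1), $M^*\in\cC_0$ and $\Omega_0=\Omega$. For every $t>0$, with probability at least $1-2e^{-t}$, every solution of \eqref{ml} satisfies
\begin{equation}\label{mlbound}
\frac{\|\widehat M-M^*\|_F}{\sqrt{mn}}\le4\alpha r\lambda+C\,\frac{L_\alpha}{\gamma_\alpha}\sqrt{\frac{rm+t}{|\Omega|}} .
\end{equation}
\end{thm}

The second theorem needs no assumption on the rank of $M^*$ or on the regularity of $G$. Put $T_s=(mn)^{-1/2}\sum_{k>s}\sigma_k(M^*)$.

\begin{thm}\label{thm:cvx}
Assume (F2). For every integer $s\ge1$, with probability at least $1-2\exp(-sm\kappa^2/b^2)$,
\begin{equation}\label{oracle}
\frac{\|\widetilde M-M^*\|_F}{\sqrt{mn}}\le C\,\mathcal E(s),\qquad
\mathcal E(s):=\alpha s\lambda+\kappa\sqrt{\frac{\beta s}{d}}+\frac{T_s}{\sqrt s}.
\end{equation}
Moreover, $\E|\widetilde M-M^*|_2^2\le C\min_{s\ge1}\mathcal E(s)^2$.
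\end{thm}

For $q\in[0,1]$, define the minimax risk and two rates by
\[
\mathcal R_q(\Omega)=\inf_{\check M}\sup_{M^*\in\cC_q}\big(\E|\check M-M^*|_2^2\big)^{1/2},\qquad
\eg(\lambda)=(r\lambda)^{\frac{2-q}{2+q}},\qquad
\en=\Big(\frac{\beta r}{\alpha^2d}\Big)^{\frac{2-q}4},
\]
where the infimum is over all estimates. Under (F2), let $h_0>0$ be the largest half-length of a subinterval of $[-\alpha,\alpha]$ on which $I\le2/\beta$. For the standard logistic link, $h_0\ge\min\{\alpha,\frac12\log2\}$.

\begin{thm}\label{thm:low}
Let $q\in[0,1]$ and $r\ge2$.
\begin{itemize}
\item[(a)] Let $d'\ge d\ge4$ and $k\ge1$ be integers, let $m=2kd'$ and $n=2kd$, and let $\lambda_0\ge\lR$. There are a biregular graph with degrees $(d,d')$ and $\lambda\le\lambda_0$, and a matrix $Z\in\cC_q$ that vanishes on its edge set $\Omega$, such that
\[
\mathcal R_q(\Omega)\ge|Z|_2\ge\frac{\alpha}{23}\min\{1,\eg(\lambda_0)\}.
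\]
The bound holds even if the entries on $\Omega$ are observed exactly.
\item[(b)] Under (F2), every $\Omega$ satisfies $\mathcal R_q(\Omega)\ge\frac1{20}\min\{h_0,\alpha\en\}$.
\end{itemize}
\end{thm}

The three theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p3}. The last two combine as follows.

\begin{coro}\label{cor}
Assume (F2) and let $q\in[0,1]$. For every $\Omega$ and every $M^*\in\cC_q$,
\begin{equation}\label{qrate}
\big(\E|\widetilde M-M^*|_2^2\big)^{1/2}\le C\kappa\,\alpha\min\{1,\eg(\lambda)+\en\}.
\end{equation}
In the setting of Theorem~\ref{thm:low}(a), the maximum of $\mathcal R_q(\Omega)$ over biregular graphs with degrees $(d,d')$ and $\lambda\le\lambda_0$ is of order
\[
\alpha\min\{1,\eg(\lambda_0)+\en\}.
\]
The implied constants depend only on $f$ and $\alpha$. They are universal when $\kappa\le2$ and $\alpha\en\le h_0$.
\end{coro}
\begin{IEEEproof}
Let $\epsilon=\max\{\eg(\lambda),\en\}$. The error never exceeds $2\alpha$, so we may assume $\epsilon\le1$. Take $s=\lceil r\epsilon^{-2q/(2-q)}\rceil\le2r\epsilon^{-2q/(2-q)}$. Then $s\lambda\le2\epsilon$ and $\beta s/d\le2\alpha^2\epsilon^2$. If $q=0$, then $T_s=0$. If $q>0$, then $\sigma_k(M^*)/\sqrt{mn}\le s^{-1/q}|M^*|_q$ for $k>s$. Hence $T_s\le s^{1-1/q}|M^*|_q$, and $T_s/\sqrt s\le\alpha(r/s)^{1/q-1/2}\le\alpha\epsilon$. Theorem~\ref{thm:cvx} now gives \eqref{qrate}. The rest follows from Theorem~\ref{thm:low} and $\kappa\le3b$.
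\end{IEEEproof}

For fixed $f$ and $\alpha$ and $\lambda_0=\lR$, the term $\eg$ dominates up to a constant, which gives the rate in the abstract. The term $\en$ matters when $\beta$ is large; for the logistic link, $\beta$ grows exponentially in $\alpha$.

\begin{remark}
No dimension-free bound that vanishes with $\lambda$ and $1/d$ exists for $1<q\le2$. Indeed, $|J-G|_q\le1+\sqrt d\,n^{1/q-1}$. So for $n^{1-1/q}\ge\sqrt d$, the matrices $\pm\frac\alpha2(J-G)$ satisfy the constraints that define $\cC_q$. They agree on $\Omega$ and are at distance $\alpha\sqrt{1-p}$ in $|\cdot|_2$.
\end{remark}

\subsection{Comparison with previous work}
For biregular graphs with $\sigma_2(G)\le C\sqrt d$, the main theorem of \cite{BJ} states that, with probability at least $1-C_1e^{-C_2m}$,
\[
|\widehat M-M^*|_2\le\max\Big\{4\sqrt2\,\alpha r\lambda,\ C\,\frac{L_\alpha}{\gamma_\alpha}\cdot\frac r{p^{3/2}}\cdot\sqrt{\frac rd}\Big\}.
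\]
Multi-level quantizers are treated in \cite{B16}. Theorem~\ref{thm:ml} with $t=rm$ removes the factor $r/p^{3/2}$, under weaker assumptions on the graph and with failure probability $2e^{-rm}$. For $m=n$ and $\sigma_2(G)\le C\sqrt d$, the mean-square error falls from $O(r^3/(p^4n))$ to $O(r^2/(pn))$. Thus $d\gg r^2$ suffices for consistency, however large $n$ is. By Theorem~\ref{thm:low}(a), it is also necessary on some Ramanujan graphs.

Theorem~\ref{thm:cvx} further replaces $L_\alpha/\gamma_\alpha$ by $\kappa\sqrt\beta$. Under (F1) we have $\gamma_\alpha\le I\le L_\alpha^2$, so $\sqrt\beta\le L_\alpha/\gamma_\alpha$. For the standard logistic link, these two constants are of order $e^{\alpha/2}$ and $e^{\alpha}$.

The closest later result that we know is due to Foucart, Needell, Pathak, Plan and Wootters \cite{FNPPW}. For real-valued observations with additive Gaussian noise of variance $\sigma^2$ on a regular graph, their projection estimate has error $O(\alpha r\lambda+\sigma\sqrt{r\log n/d})$. That method needs the mean of the observations to have low rank, which fails in general under \eqref{model}. Their lower bounds do not match the term $\alpha r\lambda$. Theorem~\ref{thm:low}(a) shows that this term is sharp in their model too.

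For matrices of max-norm at most $\alpha\sqrt r$, a noiseless mean-square error $O(\alpha^2r\lambda)$ is proved in \cite{HSS,BDH}; see \cite{HLRZ} for tensors and Poisson data. For the larger class $\cC_1$, Chatterjee \cite{Ch} characterizes the dense patterns that allow asymptotic recovery. We know of no earlier sharp rate in $\lambda$ for this class. Corollary~\ref{cor} shows that the mean-square rate is $\alpha^2(r\lambda)^{2/3}$.

When $\Omega$ is drawn uniformly and independently of $M^*$, the mean-square error over $\cC_0$ is of order $r/d$. This holds up to a logarithm by \cite{KLMS,NG}, and without it by \cite{AK} if the sampling is not too sparse. Over $\cC_1$ the error is of order $\sqrt{r/d}$ \cite{DPBW}. Our rates $r^2/d$ and $(r^2/d)^{1/3}$ show that even the Ramanujan property does not imply these guarantees. Theorem~\ref{thm:low}(a) concerns the worst graph with a given gap, and particular graphs can be better.

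\section{OPTIMIZATION}
Problem \eqref{ml} is nonconvex, and we do not claim that it can be solved efficiently. However, the proof of Theorem~\ref{thm:ml} applies to every point of $\cC_0$ whose likelihood is at least that of $M^*$.

Problem \eqref{cvx} can be solved by the projected subgradient method. Each step requires one singular value decomposition, at most $N$ evaluations of $f$, and clipping of the entries to $[-\alpha,\alpha]$. The subgradients have Frobenius norm at most $b/\sqrt N+\tau/\sqrt m\le Cb/\sqrt N$, and the feasible set lies in a ball of radius $\alpha\sqrt{mn}$ about $0$. By \cite[Theorem 3.2]{Bu}, the average of $k$ iterates is within $Cb\alpha\sqrt{n/(dk)}$ of the optimal value. In view of \eqref{ab}, $O(b^2nd)$ steps produce a valid $\widetilde M$.

\section{PROOF OF THEOREM \ref{thm:ml}}\label{sec:p1}
As in \cite{BJ}, we expand the objective to second order. We then need to pass from the observed entries to the whole matrix, and to bound the linear term. The lemmas below also serve for Theorem~\ref{thm:cvx}.

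Let $Z\ne0$ have singular value decomposition $U\Sigma V^\top$. Let $x_i$ and $y_j$ be the lengths of the rows of $(m/n)^{1/4}U\Sigma^{1/2}$ and $(n/m)^{1/4}V\Sigma^{1/2}$. Then there are unit vectors $\mathbf u_i,\mathbf v_j$ with
\begin{equation}\label{fact}
Z_{ij}=x_iy_j\langle\mathbf u_i,\mathbf v_j\rangle,\qquad
\frac1m\sum_ix_i^2=\frac1n\sum_jy_j^2=|Z|_1 .
\end{equation}

The idea of applying the spectral gap to $Z\circ Z$ is from \cite{HSS}. For \eqref{mix2} we first damp the entries at which $x_iy_j$ is large.

\begin{lemma}\label{lem:mix}
For every $\Omega$ and every $Z\in\reals^{m\times n}$,
\begin{align}
|Z|_2^2&\le|Z|_\Omega^2+\lambda\,\rank(Z)\,\|Z\|_\infty|Z|_2,\label{mix1}\\
|Z|_2^2&\le|Z|_\Omega^2+\tfrac32\big(\lambda\|Z\|_\infty|Z|_1^2\big)^{2/3}.\label{mix2}
\end{align}
\end{lemma}
\begin{IEEEproof}
By duality of the operator and trace norms, every matrix $X$ satisfies
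\begin{equation}\label{dual}
\Big|\frac1N\sum_{(i,j)\in\Omega}X_{ij}-\frac1{mn}\sum_{i,j}X_{ij}\Big|
=\frac{|\langle p^{-1}G-J,X\rangle|}{mn}\le\lambda|X|_1 .
\end{equation}
The matrix $X=Z\circ Z$ has rank at most $\rank(Z)^2$. So $|X|_1\le\rank(Z)|X|_2\le\rank(Z)\|Z\|_\infty|Z|_2$, which proves \eqref{mix1}.

For \eqref{mix2} we may assume $Z\ne0$ and $\lambda>0$. Fix $\theta>0$ and set
\[
X_{ij}=\frac{\theta^2Z_{ij}^2}{\theta^2+x_i^2y_j^2}.
\]
For $a>0$, let $e_a(w)=\sqrt2\,ae^{-a^2w}$. These are unit vectors in $L^2(0,\infty)$, and $\langle e_a,e_c\rangle=2ac/(a^2+c^2)$. Define
\[
\phi_i=x_i\,\mathbf u_i\otimes\mathbf u_i\otimes e_{x_i},\qquad
\psi_j=y_j\,\mathbf v_j\otimes\mathbf v_j\otimes e_{\theta/y_j},
\]
with $\phi_i=0$ if $x_i=0$ and $\psi_j=0$ if $y_j=0$. Then $X_{ij}=\frac\theta2\langle\phi_i,\psi_j\rangle$. Hence $\|X\|_*\le\frac\theta2(\sum_ix_i^2)^{1/2}(\sum_jy_j^2)^{1/2}$, that is, $|X|_1\le\frac\theta2|Z|_1$. Also
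\[
0\le Z_{ij}^2-X_{ij}\le\|Z\|_\infty^2x_i^2y_j^2/\theta^2 .
\]
Together with \eqref{fact} and \eqref{dual}, this gives
\[
|Z|_2^2\le\frac1{mn}\sum_{i,j}X_{ij}+\frac{\|Z\|_\infty^2|Z|_1^2}{\theta^2}
\le|Z|_\Omega^2+\frac{\lambda\theta}2|Z|_1+\frac{\|Z\|_\infty^2|Z|_1^2}{\theta^2}.
\]
Choose $\theta^3=\|Z\|_\infty^2|Z|_1/\lambda$.
\end{IEEEproof}

The usual bounds on the operator norm of a sparse noise matrix contain a logarithm of the dimension. We avoid it by testing the noise only against vectors in
\[
\cB_m=\{u\in\reals^m:\ \|u\|_2^2\le m,\ \|u\|_\infty^2\le d\}
\]
and in the corresponding set $\cB_n$, with the same $d$. Step 2 below is a rectangular form of a comparison due to van Handel \cite[Lemma 4.6]{vH}. Symmetrization, Gaussian concentration, and the Sudakov--Fernique and Grothendieck inequalities are used in their standard forms \cite{LT,Ve}.

\begin{lemma}\label{lem:flat}
Let $\xi\in\reals^{m\times n}$ vanish outside $\Omega_0$ and have independent centered entries with $\E\xi_{ij}^2\le1$ and $|\xi_{ij}|\le b$, for some $b\ge1$. Put $\kappa=1+b\log(ed)/\sqrt d$ and
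\[
\Phi=\sup_{u\in\cB_m,\,v\in\cB_n}u^\top\xi v,\qquad
\Psi=\max_{|\mathcal I|\le m/d}\sum_{i\in\mathcal I}\sum_j|\xi_{ij}|+\max_{|\mathcal J|\le n/d}\sum_{j\in\mathcal J}\sum_i|\xi_{ij}| .
\]
Then $\E\Phi\le C\kappa N/\sqrt d$ and $\E\Psi\le C\kappa N/d$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: moments, and the bound on $\Psi$.} Let $k=\log(ed)\ge1$, so that $d^{1/k}\le e$ and $bk\le\kappa\sqrt d$. For $u\in\cB_m$, H\"older's inequality gives $\frac1m\sum_iu_i^2|X_i|\le(\frac dm\sum_i|X_i|^k)^{1/k}$. Hence, for any random variables $X_i$,
\begin{equation}\label{holder}
\E\sup_{u\in\cB_m}\sum_iu_i^2|X_i|\le em\max_i\|X_i\|_{L^k}.
\end{equation}
The same holds with $n$ in place of $m$.

Let $W=\xi\circ\xi$, with row sums $S_i$ and column sums $S'_j$. A row of $\Omega_0$ has at most $2d$ entries, and $e^x\le1+2x$ on $[0,1]$. So $\E e^{S_i/b^2}\le e^{4d/b^2}$, and $\mathbb P(S_i>4d+b^2x)\le e^{-x}$. The columns are treated in the same way. A standard exponential variable has $L^k$ norm at most $k$, so
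\begin{equation}\label{rows}
\|S_i\|_{L^k}\le4d+b^2k\le5\kappa^2d,\qquad\|S'_j\|_{L^k}\le5\kappa^2d' .
\end{equation}
If $|\mathcal I|\le m/d$, then $\sqrt d\,\mathbf 1_{\mathcal I}\in\cB_m$. Also $\sum_j|\xi_{ij}|\le\sqrt{2dS_i}$. The analogous facts hold for columns. By \eqref{holder} and \eqref{rows}, $\E\Psi\le C\kappa(md+nd')/d\le C\kappa N/d$.

\emph{Step 2: Gaussian comparison.} Symmetrization gives $\E\Phi\le C\,\E\sup_{u,v}\Gamma_{u,v}$, where $\Gamma_{u,v}=\sum_{i,j}g_{ij}\sqrt{W_{ij}}\,u_iv_j$ and the $g_{ij}$ are independent standard Gaussians. Condition on $W$, and put
\[
a_i=\Big(\sum_jW_{ij}v_j^2\Big)^{1/2},\qquad c_j=\Big(\sum_iW_{ij}u_i^2\Big)^{1/2}.
\]
Bars denote the same quantities for a second pair $(\bar u,\bar v)$. Let $Q=\sum_{i,j}W_{ij}(u_i^2-\bar u_i^2)(v_j^2-\bar v_j^2)$. We use the scalar identity
\[
(xy-\bar x\bar y)^2=\tfrac14(x-\bar x)^2(y+\bar y)^2+\tfrac14(x+\bar x)^2(y-\bar y)^2+\tfrac12(x^2-\bar x^2)(y^2-\bar y^2).
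\]
Apply it to $(u_i,v_j)$, and use $\sum_jW_{ij}(v_j+\bar v_j)^2\le(a_i+\bar a_i)^2$ and its column analogue. This gives
\[
\E_g(\Gamma_{u,v}-\Gamma_{\bar u,\bar v})^2\le\tfrac14\sum_i(u_i-\bar u_i)^2(a_i+\bar a_i)^2+\tfrac14\sum_j(v_j-\bar v_j)^2(c_j+\bar c_j)^2+\tfrac12Q .
\]
The identity applied to $(u_i,a_i)$ bounds the first term by $\sum_i(u_ia_i-\bar u_i\bar a_i)^2-Q/2$. The second term is bounded likewise. Thus
\begin{equation}\label{incr}
\E_g(\Gamma_{u,v}-\Gamma_{\bar u,\bar v})^2\le\sum_i(u_ia_i-\bar u_i\bar a_i)^2+\sum_j(v_jc_j-\bar v_j\bar c_j)^2-\tfrac12Q .
\end{equation}
The singular value decomposition of $W$ shows that $2|z^\top Ww|\le z^\top(WW^\top)^{1/2}z+w^\top(W^\top W)^{1/2}w$ for all $z,w$. Take independent centered Gaussian vectors $g,g',\zeta,\zeta'$, where $g,g'$ are standard and $\zeta,\zeta'$ have covariances $(WW^\top)^{1/2}$ and $(W^\top W)^{1/2}$. Then the right side of \eqref{incr} is at most the variance of the corresponding increment of
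\begin{equation}\label{comp}
\Gamma'_{u,v}=\sum_ig_iu_ia_i+\sum_jg'_jv_jc_j+\tfrac12\sum_i\zeta_iu_i^2+\tfrac12\sum_j\zeta'_jv_j^2 .
\end{equation}
The Sudakov--Fernique inequality yields $\E\sup\Gamma\le\E\sup\Gamma'$.

\emph{Step 3: the four sums in \eqref{comp}.} By Cauchy--Schwarz, the first sum is at most $(m\sum_jv_j^2X_j)^{1/2}$, where $X_j=\sum_iW_{ij}g_i^2$. Given $W$, the variable $\sqrt{X_j}$ is a $b$-Lipschitz function of $g$ with mean at most $\sqrt{S'_j}$. Gaussian concentration gives $\mathbb P(X_j>2S'_j+4b^2x)\le e^{-x}$, so $\|X_j\|_{L^k}\le14\kappa^2d'$. By \eqref{holder} and Jensen's inequality, the expected supremum of the first sum is at most $C\kappa\sqrt{mnd'}$. For the second sum we get $C\kappa\sqrt{mnd}$ in the same way.

Given $W$, the variance of $\zeta_i$ is at most $((WW^\top)_{ii})^{1/2}\le b\sqrt{S_i}$. Hence $\|\zeta_i\|_{L^k}\le\sqrt{kb}\,\|S_i\|_{L^k}^{1/4}\le2\kappa\sqrt d$, and similarly $\|\zeta'_j\|_{L^k}\le2\kappa\sqrt{d'}$. By \eqref{holder}, the last two sums contribute at most $C\kappa m\sqrt d$ and $C\kappa n\sqrt{d'}$. Since $nd'=md=N$ and $n\le m$, each of the four bounds is at most $C\kappa N/\sqrt d$.
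\end{IEEEproof}

We pass from rank-one matrices to general ones by Grothendieck's inequality, which was used for sparse random graphs in \cite{GV}.

\begin{lemma}\label{lem:noise}
There is a universal constant $C_0$ such that the following holds for $\xi$ as in Lemma~\ref{lem:flat} and $t>0$. With probability at least $1-2e^{-t}$, for all $Z\in\reals^{m\times n}$,
\[
\frac{|\langle\xi,Z\rangle|}N\le C_0\kappa\Big(\frac{|Z|_1}{\sqrt d}+\frac{\|Z\|_\infty}d\Big)+4b\sqrt{\frac tN}\,|Z|_{\Omega_0}.
\]
\end{lemma}
\begin{IEEEproof}
Write $Z\neq0$ as in \eqref{fact}. Let $\mathcal I=\{i:x_i^2>d|Z|_1\}$ and $\mathcal J=\{j:y_j^2>d|Z|_1\}$. Then $|\mathcal I|\le m/d$ and $|\mathcal J|\le n/d$, so these rows and columns contribute at most $\Psi\|Z\|_\infty$ to $|\langle\xi,Z\rangle|$. For the other entries, Grothendieck's inequality (whose constant is less than $2$) gives
\[
\Big|\sum_{i\notin\mathcal I,\,j\notin\mathcal J}\xi_{ij}x_iy_j\langle\mathbf u_i,\mathbf v_j\rangle\Big|
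\le2\max_{\varepsilon_i,\varepsilon'_j=\pm1}\sum_{i\notin\mathcal I,\,j\notin\mathcal J}\xi_{ij}\,\varepsilon_ix_i\,\varepsilon'_jy_j\le2\Phi|Z|_1 .
\]
The last step holds because the two truncated vectors, divided by $|Z|_1^{1/2}$, lie in $\cB_m$ and $\cB_n$.

Let $\mathcal A$ be the set of matrices $A$ supported on $\Omega_0$ such that $|\langle A,Z\rangle|/N\le C_0\kappa(|Z|_1/\sqrt d+\|Z\|_\infty/d)$ for all $Z$. This set is closed and convex. By Lemma~\ref{lem:flat} and Markov's inequality, $\mathbb P(\xi\in\mathcal A)\ge1/2$ for a large enough universal $C_0$. For independent coordinates in $[-b,b]$ and convex $\mathcal A$, Talagrand's convex distance inequality \cite{Ta} gives
\[
\mathbb P(\xi\in\mathcal A)\;\mathbb P\big(\mathrm{dist}_F(\xi,\mathcal A)>2bx\big)\le e^{-x^2/4}.
\]
So with probability at least $1-2e^{-t}$, some $A\in\mathcal A$ has $\|\xi-A\|_F\le4b\sqrt t$. Since $\xi-A$ is supported on $\Omega_0$, we have $|\langle\xi-A,Z\rangle|\le4b\sqrt{tN}\,|Z|_{\Omega_0}$ for all $Z$.
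\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ml}]
Let $Z=\widehat M-M^*$. Then $\rank(Z)\le2r$, $\|Z\|_\infty\le2\alpha$ and $|Z|_1\le\sqrt{2r}|Z|_2$. Put $\xi_{ij}=\dot\ell_0(Y_{ij},M^*_{ij})/L_\alpha$ on $\Omega$, and $\xi_{ij}=0$ elsewhere. These entries are independent, centered and bounded by $1$. So Lemma~\ref{lem:noise} applies with $b=1$ and $\kappa\le3$.

Let $\nu=L_\alpha/\gamma_\alpha$ and $\delta=\nu\sqrt{(rm+t)/N}$. The objective at $\widehat M$ is at most its value at $M^*$. By Taylor's theorem and (F1), on the event of Lemma~\ref{lem:noise},
\[
|Z|_\Omega^2\le\frac{2\nu}N|\langle\xi,Z\rangle|\le6C_0\nu\Big(\sqrt{\frac{2r}d}\,|Z|_2+\frac{2\alpha}d\Big)+8\delta|Z|_\Omega .
\]
By \eqref{aL}, $\nu\alpha/d\le\delta^2$. Also $8\delta|Z|_\Omega\le\frac12|Z|_\Omega^2+32\delta^2$. Hence $|Z|_\Omega^2\le C\delta|Z|_2+C\delta^2$, and \eqref{mix1} gives
\[
|Z|_2^2\le(4\alpha r\lambda+C\delta)|Z|_2+C\delta^2 .
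\]
Solving this quadratic inequality yields \eqref{mlbound}.
\end{IEEEproof}

\section{PROOF OF THEOREM \ref{thm:cvx}}\label{sec:p2}
We first check that trimming discards few observations.

\begin{lemma}\label{lem:trim}
$|\Omega\setminus\Omega_0|\le4\lambda^2N$.
\end{lemma}
\begin{IEEEproof}
Let $d_i$ be the degree of row $i$. Applying $p^{-1}G-J$ to the all-ones vector gives $\frac1m\sum_i(d_i/d-1)^2\le\lambda^2$. Since $x\le2(x-1)^2$ for $x\ge2$, the rows with $d_i>2d$ contain at most $2\lambda^2N$ observations. The same argument applies to the columns.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cvx}]
Let $Z=\widetilde M-M^*$ and $R=|Z|_2$. We begin with the standard decomposition of the trace norm, as in \cite{NW}. Let $M_s$ be a best approximation of $M^*$ of rank at most $s$. Let $Z''$ be obtained by projecting $Z$, on the left and on the right, onto the orthogonal complements of the column and row spaces of $M_s$. Put $Z'=Z-Z''$. Then $\rank(Z')\le2s$, $|Z'|_2\le R$ and $|M_s+Z''|_1=|M_s|_1+|Z''|_1$. Hence
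\begin{equation}\label{decomp}
|\widetilde M|_1\ge|M_s|_1+|Z''|_1-|Z'|_1-T_s\ge|M^*|_1+|Z|_1-2\sqrt{2s}\,R-2T_s .
\end{equation}

Put $\xi_{ij}=\dot\ell(Y_{ij},M^*_{ij})$ on $\Omega_0$, and $\xi_{ij}=0$ elsewhere. By \eqref{pearson} and the near-optimality of $\widetilde M$,
\[
\frac{|Z|_{\Omega_0}^2}{4\sqrt\beta}\le\frac{|\langle\xi,Z\rangle|}N+\tau\big(|M^*|_1-|\widetilde M|_1\big)+\frac{\sqrt\beta}d .
\]
Apply Lemma~\ref{lem:noise} with $t=sm\kappa^2/b^2$, and insert \eqref{decomp}. With the probability stated in the theorem,
\begin{equation}\label{basic}
\frac{|Z|_{\Omega_0}^2}{4\sqrt\beta}+\frac\tau2|Z|_1\le2\tau\big(T_s+\sqrt{2s}\,R\big)+\frac{2C_0\kappa\alpha+\sqrt\beta}d+4\kappa\sqrt{\frac sd}\,|Z|_{\Omega_0}.
\end{equation}
The last term is at most $|Z|_{\Omega_0}^2/(8\sqrt\beta)+32\kappa^2\sqrt\beta\,s/d$. By \eqref{ab}, the middle term is at most $C\kappa^2\sqrt\beta\,s/d$.

If $R\le T_s/\sqrt s+\kappa\sqrt{\beta s/d}$, then \eqref{oracle} holds. Otherwise $T_s\le\sqrt s\,R$ and $\kappa^2\sqrt\beta\,s/d\le\kappa\sqrt{s/d}\,R$, so \eqref{basic} implies
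\[
|Z|_{\Omega_0}^2\le C\kappa\sqrt{\beta s/d}\;R,\qquad|Z|_1\le C\sqrt s\,R .
\]
Lemma~\ref{lem:trim} gives $|Z|_\Omega^2\le|Z|_{\Omega_0}^2+16\alpha^2\lambda^2$. Substituting in \eqref{mix2}, we find
\[
R^2\le C\kappa\sqrt{\beta s/d}\;R+16\alpha^2\lambda^2+C(\alpha s\lambda)^{2/3}R^{4/3}.
\]
One of the three terms on the right is at least $R^2/3$, and each case gives \eqref{oracle}.

For the expectation, note that $m\kappa^2/b^2\ge m/d\ge1$, and that $\mathcal E(ks)\le k\,\mathcal E(s)$ for integers $k\ge1$. Applying \eqref{oracle} with $ks$ in place of $s$ gives $\mathbb P(R>Ck\,\mathcal E(s))\le2e^{-k}$. Summing over $k$ yields $\E R^2\le C\,\mathcal E(s)^2$.
\end{IEEEproof}

\section{PROOF OF THEOREM \ref{thm:low}}\label{sec:p3}
For part (a) we need a bounded matrix of rank at most $s$ whose zeros form a graph with normalized second singular value $O(1/s)$. We obtain it from the character sums evaluated by Gold \cite{Go}, and we include the short evaluation.

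\begin{lemma}\label{lem:gold}
Let $s\in\{2,8,32,\dots\}$ be an odd power of $2$, and let $K=s^2/2$. There is $H\in\{0,\pm1\}^{K\times K}$ of rank at most $s$ such that the sign matrix $E=J-2H\circ H$ has zero row and column sums and $\|E\|_2=s$.
\end{lemma}
\begin{IEEEproof}
On the field $\mathbb F_s$ let $\chi(x)=(-1)^{\mathrm{Tr}\,x}$, so that $\chi(x^2)=\chi(x)$. Since $s$ is an odd power of $2$, we have $\chi(1)=-1$, and cubing permutes $\mathbb F_s\setminus\{0\}$. Index the rows by pairs $(a,c)\in\mathbb F_s^2$ with $\chi(a)=1$, and the columns by pairs $(a',c')$ with $\chi(a')=-1$. Define
\[
H_{(a,c),(a',c')}=\frac1{\sqrt{2s}}\sum_{x\in\mathbb F_s}\chi(ax^3+cx)\,\chi(a'x^3+c'x).
\]
This is a sum of $s$ matrices of rank one. Put $\bar a=a+a'\ne0$ and $\bar c=c+c'$. Square the sum and write the second summation variable as $x+z$. Then
\[
2s\,H_{(a,c),(a',c')}^2=\sum_z\chi(\bar az^3+\bar cz)\sum_x\chi\big((\bar az+\bar a^2z^4)x^2\big)=s\big(1-\chi(\bar c\,\bar a^{-1/3})\big),
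\]
because the inner sum vanishes unless $z=0$ or $z=\bar a^{-1/3}$. So $H$ has entries in $\{0,\pm1\}$, and $E$ has entries $\chi(\bar c\,\bar a^{-1/3})$. Summing these over $c$ or over $c'$ gives zero.

Summation over $c'$ also shows that $EE^\top$ is block diagonal with respect to $a$. The block of $a$ is $s\sum_z\varphi_z\varphi_z^\top$, where $\varphi_z=(\chi(cz))_{c\in\mathbb F_s}$ and $z$ runs over the distinct values $(a+a')^{-1/3}$. The vectors $\varphi_z$ are orthogonal with squared length $s$. Hence $\|EE^\top\|_2=s^2$.
\end{IEEEproof}

A $k$-lift of a graph replaces each vertex by $k$ copies and each edge by a perfect matching between the copies of its endpoints. The singular values of a lift of a bipartite graph are those of the original graph together with \emph{new} ones. For $k=2$, the new ones are the singular values of a signing of the bi-adjacency matrix. The next result is due to Marcus, Spielman and Srivastava \cite{MSS} for $k=2$, and to Hall, Puder and Sawin \cite[Corollary 1.3]{HPS} in general.

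\begin{lemma}\label{lem:lift}
Let $d,d'\ge2$ and $k\ge1$. A finite bipartite graph with row degrees at most $d$ and column degrees at most $d'$ has a $k$-lift whose new singular values are at most $\sqrt{d-1}+\sqrt{d'-1}$.
\end{lemma}

The cited statement concerns connected graphs, and its bound is the spectral radius of the universal cover. We apply it to each component. The universal cover is then a subtree of the $(d,d')$-biregular tree, whose spectral radius is $\sqrt{d-1}+\sqrt{d'-1}$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}(a)]
\emph{Parameters.} Let $\lambda_1=\min\{\lambda_0,1/2\}$, so that $\lambda_1\ge1/\sqrt d$. Since $r\ge2$,
\[
\epsilon_0:=\min\{1,\eg(\lambda_0)\}=\min\{1,\eg(\lambda_1)\}\ge2\lambda_1 .
\]
Let $s$ be the largest odd power of $2$ with $s\le\epsilon_0/\lambda_1$. Put $\epsilon=s\lambda_1/2$ and $K=s^2/2$. Then $\epsilon_0/8<\epsilon\le\epsilon_0/2$ and $\epsilon d\ge s/(2\lambda_1)\ge K$. So the integers $w=\lfloor\epsilon d/K\rfloor$ and $w'=\lfloor\epsilon d'/K\rfloor$ are positive, and both $Kw/d$ and $Kw'/d'$ lie in $[\epsilon/2,\epsilon]$.

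\emph{The graph.} Take $H$ and $E$ from Lemma~\ref{lem:gold}. Replace each entry by a constant $w'\times w$ block, and pad with zeros to obtain $d'\times d$ matrices $H_1$ and $E_1$. The matrix $P=J+E_1$ has entries in $\{0,1,2\}$, row sums $d$ and column sums $d'$. It vanishes wherever $H_1\ne0$. Since $E_1$ has zero row and column sums, the singular values of $P$ other than the trivial one, $\sqrt{dd'}$, are at most
\[
\|E_1\|_2=s\sqrt{ww'}\le\frac{s\epsilon}K\sqrt{dd'}=\lambda_1\sqrt{dd'} .
\]
Apply Lemma~\ref{lem:lift} with two copies to the graph $\{(i,j):P_{ij}=1\}$. This gives a matrix $D$, equal to $\pm1$ on that graph and to $0$ elsewhere, with $\|D\|_2\le\lR\sqrt{dd'}$. Then
\[
G_1=\frac12\begin{pmatrix}P+D&P-D\\P-D&P+D\end{pmatrix}
\]
has entries in $\{0,1\}$ and is biregular with degrees $(d,d')$. Its singular values are those of $P$ and of $D$. Let $G$ be the $k$-lift of $G_1$ given by Lemma~\ref{lem:lift}. It is an $m\times n$ biregular graph with $\lambda\le\max\{\lambda_1,\lR\}\le\lambda_0$.

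\emph{The matrix.} Each row and each column of $P$ has $2k$ copies in $G$. Let $Z$ equal $\alpha(H_1)_{ij}$ at every pair formed by a copy of $i$ and a copy of $j$. Then $Z$ vanishes on the edges of $G$, $\|Z\|_\infty=\alpha$ and $\rank(Z)\le s$. Exactly half of the entries of $H$ are nonzero, so
\[
|Z|_2^2=\frac{\alpha^2K^2ww'}{2dd'}\in\Big[\frac{\alpha^2\epsilon^2}8,\frac{\alpha^2\epsilon^2}2\Big].
\]
In particular $|Z|_2\ge\alpha\epsilon_0/23$. If $q=0$, then $s\le\epsilon_0/\lambda_1\le r$. If $q>0$, then
\[
|Z|_q^q\le s^{1-q/2}|Z|_2^q\le\alpha^q\epsilon_0^{1+q/2}\lambda_1^{-(1-q/2)}\le\alpha^qr^{1-q/2}.
\]
In both cases $\pm Z\in\cC_q$. These two matrices produce observations with the same law, and $|\check M-Z|_2^2+|\check M+Z|_2^2\ge2|Z|_2^2$ for every $\check M$. Hence $\mathcal R_q(\Omega)\ge|Z|_2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}(b)]
We use Assouad's method. Let $x_0$ be the midpoint of an interval that attains $h_0$, and put
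\[
h=\frac1{10}\min\{h_0,\alpha\en\},\qquad
s=\min\Big\{n,\ 1+\Big\lfloor\frac r{12}\Big(\frac\alpha h\Big)^{2q/(2-q)}\Big\rfloor\Big\}.
\]
We claim that
\begin{equation}\label{small}
h^2\le\frac{\beta s}{8d}.
\end{equation}
If $s=n$, this follows from $n\ge d$, $h\le\alpha/10$ and \eqref{ab}. Otherwise
\[
\frac{\beta s}{8d}\ge\frac{\beta r}{96d}\Big(\frac\alpha h\Big)^{2q/(2-q)}=\frac{h^2}{96}\Big(\frac{\alpha\en}h\Big)^{4/(2-q)}\ge h^2 .
\]

Split the columns into $s$ groups, each of size at least $n/(2s)$. For $\omega\in\{\pm1\}^{m\times s}$, set $M^\omega_{ij}=x_0+h\omega_{il}$ when column $j$ is in group $l$. Then $\|M^\omega\|_\infty\le\alpha$ and $\rank(M^\omega)\le s$. If $q=0$, then $s\le r$. If $q>0$, use $\sigma_1(M^\omega)\le\alpha\sqrt{mn}$ and $\sum_{k\ge2}\sigma_k(M^\omega)^2\le\|M^\omega-x_0J\|_F^2=h^2mn$ to obtain
\[
|M^\omega|_q^q\le\alpha^q+h^q(s-1)^{1-q/2}\le\alpha^q\big(1+(r/12)^{1-q/2}\big)\le\alpha^qr^{1-q/2}.
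\]
The last step uses $r\ge2$, $q\le1$ and $2^{-1/2}+12^{-1/2}<1$. Thus $M^\omega\in\cC_q$ in both cases.

Write $f=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2)$, so that $\dot\vartheta=\sqrt I/2$. The squared Hellinger distance $\sum_y(\sqrt{P_+(y)}-\sqrt{P_-(y)})^2$ between the laws $P_\pm$ of one measurement at $x_0\pm h$ is at most $(\vartheta(x_0+h)-\vartheta(x_0-h))^2\le2h^2/\beta$. Let $N_{il}$ count the observations in row $i$ and group $l$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. So flipping $\omega_{il}$ changes the law of the data by a total variation distance $\Delta_{il}\le(2h^2N_{il}/\beta)^{1/2}$, which does not depend on the other signs. The average of the $N_{il}$ is $d/s$. By Jensen's inequality and \eqref{small}, the average of the $\Delta_{il}$ is at most $1/2$.

Take $\omega$ uniformly at random. Since $(z-h)^2+(z+h)^2\ge2h^2$ for all $z$, any estimate of an entry in row $i$ and group $l$ has mean-square error at least $h^2(1-\Delta_{il})$. Therefore
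\[
\mathcal R_q(\Omega)^2\ge\frac1{mn}\sum_{i,l}\frac n{2s}\,h^2(1-\Delta_{il})\ge\frac{h^2}4,
\]
which is the stated bound.
\end{IEEEproof}

\end{document}
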